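# The Minimax Cost of Imperfect Fit in Groupwise Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how precisely a treatment effect can be estimated when a treated group is matched to $K$ donor groups by synthetic control weights and each group mean is computed from about $n$ individuals. We assume bounded fourth moments, a rank condition with constant $c\le 1/64$, and at least $8K$ pre-treatment periods. For panels, and for repeated cross-sections differenced at the last pre-treatment period, the minimax mean squared error has exact order $\min\{1,\ K/(cn)+K^2\rho^2/(c^2n)\}$, where $\rho$ bounds the population pre-treatment misfit. Synthetic control with differencing attains this order after truncation. Hence no bias correction can gain even a logarithmic factor in the worst case. The lower bound embeds a secret-sharing scheme in the donor pool. We also find the exact rate for repeated cross-sections differenced over $k$ periods, provided $n\ge kK/c$. There, under perfect fit, simplex weights can lose a factor of order $K$ to unconstrained least squares.

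**Key words.** Synthetic Control; Groupwise Matching; Minimax Lower Bounds; Nonsmooth Functionals; Secret Sharing

**JEL Classification:** C13, C21, C23

## 1. Introduction

When individual-level data are available, the synthetic control weights of Abadie, Diamond and Hainmueller (2010) can be defined from population group means and estimated from sample means. Rincón and Song (2025), henceforth RS, develop this view under the name of groupwise matching. They propose synthetic control with differencing (SCD) as an alternative to difference-in-differences (DID), and show that it converges at the parametric rate for a fixed number $K$ of donors. Their application has 46 donors, so the dependence on $K$ matters. We ask how far that dependence can be improved, by SCD or by any other estimator.

RS use two identifying assumptions for SCD. The Generalized Matching Condition (GMC) requires the weights with the best pre-treatment fit to reproduce the post-treatment counterfactual. The Stable Matching Condition (SMC) further requires the population pre-treatment fit to be perfect. Both lead to the same estimand. We show that their statistical costs differ by a factor of order $K$.

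Suppose that each group has about $n$ sampled individuals, fourth moments are bounded, there are at least $8K$ pre-treatment periods, and the rank condition of RS holds with a fixed small constant. With panel data, the minimax mean squared error (MSE) is of order

$$
\min\{1,K/n\}\ \text{ under SMC},\qquad \min\{1,K^2/n\}\ \text{ under GMC}.
$$

Uniform consistency is therefore possible exactly when the total sample size grows faster than $K^2$ in the first case and $K^3$ in the second. Under parallel trends, DID only needs it to grow faster than $K$.

The second rate is our main result. Informally, when the fit is imperfect, each donor near the boundary of the simplex can gain a spurious weight of order $n^{-1/2}$. These errors have the same sign, so they add up. One might expect to remove part of this bias. For the closely related $\ell_1$ norm, polynomial approximation reduces the MSE by a factor of $\log K$ (Cai and Low, 2011). We show that no such gain is available here. We construct a donor pool in which the population least squares problem recovers a secret bit that the sample conceals, and this bit determines the treatment effect.

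We also cover repeated cross-sections differenced over a longer window, when the groups are large enough. In that setting SCD can be improved, and we determine by how much.

**Related Literature** The closest result is Theorem 5.1 of RS. For groups of equal size, their Lemmas B.6 and B.9 bound the $\ell_1$ error of the weights by a multiple of $K^{5/2}/\sqrt n$. They give no lower bound. Canen and Song (2025) develop uniformly valid inference on the weights for fixed $K$. Ferman and Pinto (2021) study the bias from imperfect fit in long panels. Hirshberg (2021) gives upper bounds for constrained least squares with errors in variables, in which the interaction of misfit and donor noise already appears. Unconstrained weights are discussed by Doudchenko and Imbens (2017). Our upper bounds use standard least squares arguments. The contribution lies in the matching lower bounds.

Lower bounds for nonsmooth functionals usually use product priors with matching moments (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Blanchard, Carpentier and Gutzeit, 2018; Kania et al., 2025). These fall short of the plug-in rate by logarithmic factors. Bounds without such factors are known when the functional may be chosen freely from a smoothness class (Koltchinskii and Zhilova, 2021). Our functional must instead arise from a strongly convex least squares problem with only $K$ sign constraints.

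The construction borrows polynomial secret sharing from Shamir (1979), in the ramp form of Blakley and Meadows (1985). Mossel and Peres (2003) use secret sharing on trees, and Bogdanov et al. (2016) connect it to polynomial approximation. Enforcing a code through local linear consistency conditions follows Feldman, Wainwright and Karger (2005).

Section 2 describes the model, Section 3 states the rates, and Section 4 presents the construction behind the lower bound. Section 5 concludes. All proofs are in the Supplemental Note.

## 2. Groupwise Matching with Many Donors

### 2.1. The Set-Up

Groups $j=0,\dots,K$ are observed in pre-treatment periods $1,\dots,T_0$ and in period $T^*=T_0+1$, when group 0 is treated. Let $m_{j,t}$ be the population mean of the observed outcome in group $j$ and period $t$. The target $\theta^*$ is the average treatment effect on group 0 at $T^*$.

Fix $1\le k\le T_0$, and let $\lambda\in\mathbf R^{T_0}$ put weight $1/k$ on each of the last $k$ pre-treatment periods. The cases $k=1$ and $k=T_0$ are the choices $\lambda^{\mathsf{DID}}$ and $\lambda^{\mathsf{unif}}$ of RS. Define the differenced means

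$$
\mu_{j,t}=m_{j,t}-\sum_{s\le T_0}\lambda_s m_{j,s},\qquad \mu_j=(\mu_{j,t})_{t\le T_0},\qquad \gamma_j=\mu_{j,T^*},
$$

and put $\Gamma=[\mu_1,\dots,\mu_K]$ and $\gamma=(\gamma_1,\dots,\gamma_K)'$.

We write $|\cdot|$ for the Euclidean norm. On $\mathbf R^{T_0}$ we also use $\langle v,\tilde v\rangle=v'\tilde v/T_0$ and its norm $\|\cdot\|$. With $\Delta_{K-1}$ the simplex in $\mathbf R^K$, the population weight is

$$
w^*=\arg\min_{w\in\Delta_{K-1}}\|\mu_0-\Gamma w\|.
$$

**Definition 2.1.** For $\rho\in[0,4]$, let $\mathcal P(\rho)$ be the set of distributions satisfying the following conditions.

(i) In every group and period, the potential outcomes have fourth moments at most one. There is no anticipation of treatment.

(ii) $\|\Gamma d\|^2\ge c|d|^2$ for all $d\in\mathbf R^K$.

(iii) $\|\mu_0-\Gamma w^*\|\le\rho$.

(iv) The differenced mean untreated outcome of group 0 at $T^*$ equals $\gamma'w^*$.

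Conditions (i) and (ii) contain the moment and rank conditions in Assumption 4.2 of RS, with the outcome scale normalized. Condition (iv) is GMC at $(\lambda,w^*)$ and gives

$$
\theta^*=\gamma_0-\gamma'w^*\in[-2,2].
$$

The case $\rho=0$ is SMC. When $\rho=4$, condition (iii) follows from (i) and imposes nothing.

**Assumption 2.1.** $K\ge3$, $T_0\ge 8K$ and $0<c\le 1/64$.

The rank condition by itself already requires $T_0\ge K$ and $c\le 4$.

### 2.2. Sampling and Estimation

We treat the number $n_{j,t}$ of observations in each group and period as fixed, with $n\le n_{j,t}\le 4n$. Thus $n\ge1$ denotes a group size, whereas in RS it is the total sample size. Samples from different groups are independent.

In a *panel*, the outcome paths within each group are i.i.d., with unrestricted serial dependence. In *repeated cross-sections*, an independent i.i.d. sample is drawn in each period. Define

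$$
\kappa=1\ \text{ for panels},\qquad \kappa=k\ \text{ for repeated cross-sections}.
$$

Hats denote sample analogs. Let $\hat w^{\mathsf{SCD}}$ and $\hat w^{\mathsf{LS}}$ minimize $\|\hat\mu_0-\hat\Gamma w\|$ over $\Delta_{K-1}$ and $\mathbf R^K$, respectively. The estimators $\hat\theta^{\mathsf{SCD}}$ and $\hat\theta^{\mathsf{LS}}$ are the corresponding values of $\hat\gamma_0-\hat\gamma'\hat w$, truncated to $[-2,2]$. For any estimator, define

$$
\mathsf{MaxMSE}(\hat\theta;\rho)=\sup_{P\in\mathcal P(\rho)}\mathbf E_P(\hat\theta-\theta^*)^2 .
$$

Throughout, $a$ and $C$ denote positive universal constants whose values may change.

## 3. The Minimax Rate

### 3.1. A Lower Bound for All Procedures

Define

$$
\mathsf R(\rho)=\frac1n+\frac{K}{c\kappa n}+\frac Kc\min\Big\{\rho^2,\frac{K}{T_0n}\Big\}+\frac{K^2\rho^2}{c^2\kappa n}. \tag{3.1}
$$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. Under either sampling scheme, the following statements hold for all $n\ge1$ and $\rho\in[0,4]$.*

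*(i) Every estimator based on the individual-level data satisfies*

$$
\mathsf{MaxMSE}(\hat\theta;\rho)\ge a\min\{1,\mathsf R(\rho)\}.
$$

*(ii) Every confidence interval with coverage at least $0.9$ throughout $\mathcal P(\rho)$ has expected length at least $a\min\{1,\mathsf R(\rho)\}^{1/2}$ at some $P\in\mathcal P(\rho)$.*

*Both statements already hold on a subclass of Gaussian models with a known covariance matrix.*

The first two terms of (3.1) come from two-point comparisons. The last two come from the construction in Section 4. For the third term, the secret is hidden in the treated group's path. For the fourth, it is hidden in the donors' paths.

### 3.2. Attaining the Bound

**Theorem 3.2.** *Suppose that Assumption 2.1 holds, and that either $\kappa=1$ or $n\ge\kappa K/c$. Then*

$$
\mathsf{MaxMSE}(\hat\theta^{\mathsf{SCD}};\rho)\le C\min\Big\{1,\ \mathsf R(\rho)+\frac{K^2}{cT_0n}\Big\},
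$$

$$
\mathsf{MaxMSE}(\hat\theta^{\mathsf{LS}};\rho)\le C\min\Big\{1,\ \mathsf R(\rho)+\frac{K\rho^2}{c}\Big\}.
$$

The smaller of the two added terms is the third term of (3.1). Under these conditions, the minimax MSE is therefore of exact order $\min\{1,\mathsf R(\rho)\}$.

When $\kappa=1$, we have $K^2/(cT_0n)\le K/(cn)$, and the minimax order becomes

$$
\min\Big\{1,\ \frac K{cn}\Big(1+\frac{K\rho^2}{c}\Big)\Big\}.
$$

SCD attains it without knowledge of $\rho$ or $c$. Misfit starts to matter when $\rho^2$ reaches $c/K$, a threshold that falls as the donor pool grows.

The next result shows that the term added for SCD cannot be removed.

**Proposition 3.1.** *If Assumption 2.1 holds and $n\ge K/c$, then $\mathsf{MaxMSE}(\hat\theta^{\mathsf{SCD}};0)\ge aK^2/(cT_0n)$.*

For example, take repeated cross-sections with $k=T_0=8K$, $\rho=0$ and $n\ge kK/c$. The maximal MSE is of order $K/(cn)$ for SCD and $1/(cn)$ for unconstrained least squares.

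### 3.3. A Comparison with DID

Under parallel trends, DID with population group shares has MSE at most $C/n$ for every $K$. Table 1 gives the corresponding rates when weights must be learned.

**Table 1.** Minimax MSE by Matching Condition

| Matching condition | Panels, or cross-sections with $k=1$ | Cross-sections with $k=T_0$ |
|---|---|---|
| SMC ($\rho=0$) | $\min\{1,K/n\}$ | $1/n$ |
| GMC (fixed $\rho>0$) | $\min\{1,K^2/n\}$ | $(1+K^2/T_0)/n$ |

*Notes:* Entries are orders under Assumption 2.1 with $c$ fixed. The last column assumes $n\ge KT_0/c$. Definition 2.1 concerns the differenced paths, so changing $k$ also changes the model.

Proposition 4.2 of RS shows that DID and SCD have the same population weights when trends are parallel at all dates. The cost of assuming only SMC is still paid in that case. With equal group shares, Step 1 in the proof of Theorem 3.1 gives a distribution with parallel trends at all dates. At that distribution, every interval with coverage $0.9$ on $\mathcal P(0)$ has expected length at least $a\min\{1,K/(c\kappa n)\}^{1/2}$.

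## 4. Secret Sharing and Nonnegative Least Squares

Given a $J\times J$ matrix $L$ and $\beta\in\mathbf R^J$, define

$$
y(x)=\arg\min_{y\ge0}\Big\{\tfrac12|y|^2+\tfrac12|Ly|^2-(\beta+x)'y\Big\}. \tag{4.1}
$$

**Proposition 4.1.** *Let $\eta=2^{-24}$. For every $J\ge2$, there exist $L$, $\beta$, a vector $g\in\{0,1\}^J$, a number $S\ge aJ$, and finitely supported distributions $\nu_0,\nu_1$ on $[0,5]^J$ with the following properties.*

*(i) Each column of $L$ has $\ell_1$ norm at most one, and $|\beta|_\infty\le2\sqrt J$.*

*(ii) For $x$ in the support of $\nu_b$, $b=0,1$,*

$$
y(x)\in\{0,1\}^J,\qquad |Ly(x)|^2\le J,\qquad g'y(x)=bS.
$$

*Each of $\mathbf 1'y(x)$, $\beta'y(x)$ and $x'y(x)$ is constant on the union of the two supports.*

*(iii) Let $Z\sim N(0,I_J)$ be independent of $x$. The laws of $\eta x+Z$ under $x\sim\nu_0$ and $x\sim\nu_1$ are within $1/16$ in total variation.*

Thus every estimator of $g'y(x)$ from $\eta x+Z$ has maximal MSE at least $aJ^2$. The plug-in estimator attains this order, because $y(\cdot)$ is 1-Lipschitz. By contrast, when $L=0$ the functional is $\sum_jg_j(\beta_j+x_j)_+$. Theorem 1 of Cai and Low (2011) states that $\sum_j|x_j|$ has minimax MSE of order $J^2/\log J$ over $\mathbf R^J$ under standard Gaussian noise, so a logarithmic gain is then available. Interactions among the coordinates are essential to Proposition 4.1.

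The construction passes the bit $b$ down a tree. Each node splits its label into shares for its children, and $x$ records only the labels of the leaves. Three features make this work.

1. One share says nothing about its parent's label, so weak information at the leaves dies out as it moves up the tree.
2. Two different splittings agree on at most two children. The numbers of children grow geometrically, so least squares can pass the correct labels upward with a bounded total loss.
3. The upper levels have very few nodes. Their variables can be copied many times, which keeps the columns of $L$ bounded while the dimension stays proportional to the number of leaves.

## 5. Conclusion

Under Assumption 2.1, we have found the minimax order of the MSE in groupwise matching, jointly in the number of donors, the group size, the rank constant and the misfit. With panel data or last-period differencing, truncated SCD cannot be improved by more than a constant factor in the worst case. With repeated cross-sections, uniform differencing, perfect fit and large groups, the possible improvement can be of order $K$.

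Our lower-bound constants are extremely small. The results describe orders of growth and give no numerical guidance for a particular donor pool. For repeated cross-sections with $k>1$ and $n<kK/c$, Theorem 3.1 applies, but we have not shown that it is sharp.

## References

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association*, 105, 493–505.

Blakley, G. R. and Meadows, C. (1985). Security of ramp schemes. *Proceedings of CRYPTO 84*.

Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760.

Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *Proceedings of CRYPTO 2016*.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

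Canen, N. and Song, K. (2025). Simple inference on a simplex-valued weight. arXiv:2501.15692.

Doudchenko, N. and Imbens, G. W. (2017). Balancing, regression, difference-in-differences and synthetic control methods: A synthesis. arXiv:1610.07748.

Feldman, J., Wainwright, M. J. and Karger, D. R. (2005). Using linear programming to decode binary linear codes. *IEEE Transactions on Information Theory*, 51, 954–972.

Ferman, B. and Pinto, C. (2021). Synthetic controls with imperfect pretreatment fit. *Quantitative Economics*, 12, 1197–1221.

Hirshberg, D. A. (2021). Least squares with error in variables. arXiv:2104.08931.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57, 351–386.

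Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Mossel, E. and Peres, Y. (2003). Information flow on trees. *Annals of Applied Probability*, 13, 817–844.

Rincón, R. and Song, K. (2025). Causal inference with groupwise matching. arXiv:2510.26106, version of March 2026.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22, 612–613.

---

# Supplemental Note

## A. Proofs of the Results in Section 3

We begin with a standard testing bound.

**Lemma A.1.** *Suppose that $\theta^*$ is constant under each of two priors on $\mathcal P(\rho)$, that the two values differ by $\delta$, and that the two marginal laws of the data are within $1/16$ in total variation. Then every estimator has maximal MSE at least $\delta^2/9$. Every interval with coverage $0.9$ on $\mathcal P(\rho)$ has expected length at least $0.7\delta$ under the first prior.*

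**Proof:** Select the value nearer to the estimate. The two error probabilities sum to at least $15/16$, so the maximal MSE is at least $(15/32)(\delta/2)^2$. Under the first prior, the interval contains both values with probability at least $1-0.2-1/16$. ∎

**Lemma A.2.** *There exist $\phi_0,\dots,\phi_{2K-1}\in\mathbf R^{T_0}$, orthonormal for $\langle\cdot,\cdot\rangle$, and $\psi\in\mathbf R^{T^*}$, all with entries in $[-2,2]$, such that:*

*(i) $\lambda'\phi_l=\mathbf 1'\phi_l=0$ for $l\ge1$;*

*(ii) $|\psi|^2\le4k$, and differencing turns $\psi$ into $(\phi_0,0)$.*

**Proof:** Let $H$ be a power of two with $T_0/4<H\le T_0/2$. The Sylvester–Hadamard matrix of order $H$ has $H-1\ge2K$ orthogonal rows of signs that sum to zero. Multiply them by $\sqrt{T_0/H}<2$.

If $k>T_0/2$, place $2K$ of these rows on the last $H$ pre-treatment periods, with zeros elsewhere. Call them $\phi_0,\dots,\phi_{2K-1}$, and put $\psi=(\phi_0,0)$.

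If $k\le T_0/2$, place the rows on the first $H$ periods to obtain $\phi_1,\dots,\phi_{2K-1}$. With $s=\sqrt{T_0/(T_0-k)}\le\sqrt2$, put $\phi_{0,t}=s\,1\{t\le T_0-k\}$ and $\psi_t=-s\,1\{t>T_0-k\}$. Then $|\psi|^2\le2(k+1)$, and differencing adds $s$ to every entry of $\psi$. ∎

We now describe the Gaussian models used below. Put $\Phi=[\phi_1,\dots,\phi_K]$ and $\tilde\Phi=[\phi_{K+1},\dots,\phi_{2K-1}]$. Suppose that, for $j=0,\dots,K$, we are given $\gamma_j$ and $\mu_j=v_j+\xi_j\phi_0$, where $v_j$ lies in the span of $\phi_1,\dots,\phi_{2K-1}$ and

$$
|v_j|_\infty\le\tfrac12,\qquad|\gamma_j|\le\tfrac12,\qquad|\xi_j|\le\tfrac18. \tag{A.1}
$$

Give group $j$ the mean path $(v_j,\gamma_j)+\xi_j\psi$, whose differenced version is $(\mu_j,\gamma_j)$. Choose the unobserved counterfactual mean so that GMC holds. All means then lie in $[-3/4,3/4]$.

Let the outcomes be Gaussian, scaled so that each group's vector of sample means has covariance

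$$
\Sigma=\frac{I}{64n}\ \text{ (repeated cross-sections)},\qquad \Sigma=\frac{I+\psi\psi'/4}{64n}\ \text{ (panel)}.
$$

Since $n_{j,t}\le4n$, individual variances are at most $1/8$. Fourth moments are therefore below one. The sample means are sufficient, and in both schemes

$$
\Sigma^{-1}\preceq64nI,\qquad \psi'\Sigma^{-1}\psi\le256\kappa n. \tag{A.2}
$$

We also use the fact that two Gaussian laws with the same covariance have total variation distance at most half their Mahalanobis distance.

**Proof of Theorem 3.1:** Write $\mathsf R_1,\dots,\mathsf R_4$ for the terms of (3.1). It suffices, for each $l$, to satisfy Lemma A.1 with $\delta^2\ge a\min\{1,\mathsf R_l\}$.

*Step 1: the first two terms.* Choose $\omega\in\{-1,0,1\}^K$ with $\mathbf 1'\omega=0$ and $|\omega|^2\ge K-1$. For $b=0,1$ and $0<\tau\le1/K$, set

$$
\Gamma=\sqrt c\Big\{\Phi\Big(I-\frac{\omega\omega'}{|\omega|^2}\Big)+\frac{\phi_0\omega'}{|\omega|}\Big\},\qquad
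\mu_0=\Gamma\Big(\frac{\mathbf 1}K+b\tau\omega\Big)=\frac{\sqrt c\,\Phi\mathbf 1}K+b\tau\sqrt c\,|\omega|\phi_0,
$$

with $\gamma=\omega/2$ and $\gamma_0=0$. We have $\|\Gamma d\|^2=c|d|^2$. Also, $|v_j|_\infty\le4\sqrt c$ and $|\xi_j|\le\sqrt c$, so (A.1) holds. Both models belong to $\mathcal P(0)$, and $w^*=\mathbf 1/K$ when $b=0$.

The two effects differ by $\delta=\tau|\omega|^2/2$. By (A.2), the squared Mahalanobis distance is at most $256\kappa nc\tau^2K$. Take

$$
\tau=\min\Big\{\frac1K,\ \frac1{128\sqrt{c\kappa nK}}\Big\}.
$$

The total variation distance is then at most $1/16$, which handles $\mathsf R_2$. For $\mathsf R_1$, keep $b=0$ and compare $\gamma_0=0$ with $\gamma_0=1/(64\sqrt n)$.

*Step 2: embedding (4.1).* We may assume $\rho>0$. Apply Proposition 4.1 with $J=K-1$. Append a zero entry to $x$, $\beta$, $g$ and $y=y(x)$, and a zero column to $L$. Let $r=\rho/64$, $\iota\in\{0,1\}$, and

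$$
0<\tau\le\frac1{16}\min\Big\{\frac1K,\ \frac r{\sqrt{cK}}\Big\}. \tag{A.3}
$$

For $x$ in the support of $\nu_b$, define $w\in\Delta_{K-1}$ by $w_j=\tau y_j$ for $j<K$ and $w_K=1-\tau\mathbf 1'y$. Set $\gamma=g/2$, $\gamma_0=0$, and

$$
\begin{aligned}
\xi&=(c\tau/r)(\beta+\iota x),\\
\Gamma&=\sqrt c\,(\Phi+\tilde\Phi L)+\phi_0\xi',\\
\mu_0&=\sqrt c\,w_K\phi_K+(1-\iota)\sqrt c\,\tau\Phi x+(r+\xi'w)\phi_0 .
\end{aligned}
$$

We check (A.1). For donors, $|v_j|_\infty\le4\sqrt c$ and $|\xi_j|\le7c\tau\sqrt K/r\le1/16$. For the treated group, $|v_0|_\infty\le2\sqrt c+10\sqrt c\,\tau K\le1/2$ and $|\xi_0|\le r+1/16\le1/8$. Orthonormality gives $\|\Gamma d\|^2\ge c|d|^2$.

The residual at $w$ is

$$
e=\mu_0-\Gamma w=r\phi_0+\sqrt c\,\tau\big\{\Phi((1-\iota)x-y)-\tilde\Phi Ly\big\}.
$$

Hence $\|e\|^2\le r^2+26c\tau^2K\le\rho^2$, and

$$
\big(\langle\mu_j,e\rangle\big)_{j=1}^K=c\tau\,(\beta+x-y-L'Ly).
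$$

By the optimality conditions for (4.1), this vector is nonpositive and vanishes on the support of $y$. Its last entry is zero. It therefore attains its maximum at every point of the support of $w$, which is the optimality condition on the simplex. Thus $w^*=w$, the model belongs to $\mathcal P(\rho)$, and

$$
\theta^*=-b\tau S/2 .
$$

The priors induced by $\nu_0$ and $\nu_1$ give effects separated by $\delta\ge a\tau K$.

*Step 3: the laws of the data.* By Proposition 4.1(ii), $w_K$ and $\xi'w$ do not depend on $x$ or $b$. The stacked sample means therefore have law $N(m^\circ+Ax,\bar\Sigma)$, where $\bar\Sigma=I\otimes\Sigma$ and $m^\circ$ and $A$ are fixed.

Suppose that $A'\bar\Sigma^{-1}A\preceq\eta^2I$. Then the sample means can be generated as

$$
m^\circ+\eta^{-1}A(\eta x+Z)+\tilde Z,\qquad \tilde Z\sim N(0,\bar\Sigma-\eta^{-2}AA'),
$$

with $\tilde Z$ independent of $(x,Z)$. By sufficiency and Proposition 4.1(iii), the two laws of the data are within $1/16$. It remains to take the largest $\tau$ allowed by (A.3) and the following restrictions.

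If $\iota=0$, only the treated path depends on $x$, through $\sqrt c\,\tau\Phi x$. By (A.2), it suffices that $64nT_0c\tau^2\le\eta^2$. This gives

$$
\delta^2\ge a\min\Big\{1,\frac{K\rho^2}c,\frac{K^2}{cT_0n}\Big\}=a\min\{1,\mathsf R_3\}.
$$

If $\iota=1$, only the donor paths depend on $x$, with donor $j$ shifted by $(c\tau/r)x_j\psi$. It suffices that $256\kappa n(c\tau/r)^2\le\eta^2$. This gives

$$
\delta^2\ge a\min\{1,K\rho^2/c,\mathsf R_4\}.
$$

When $\mathsf R_2\le1$, we have $\mathsf R_4=\mathsf R_2K\rho^2/c\le K\rho^2/c$, as required. When $\mathsf R_2>1$, Step 1 already gives $\delta^2\ge a$. ∎

We turn to the upper bounds. Let $\varepsilon_j=\hat\mu_j-\mu_j$, $\zeta_j=\hat\gamma_j-\gamma_j$, $E=[\varepsilon_1,\dots,\varepsilon_K]$ and $\zeta=(\zeta_1,\dots,\zeta_K)'$. Put

$$
F^2=\sum_{j=1}^K\|\varepsilon_j\|^2,\qquad u=\varepsilon_0-Ew^*,\qquad e=\mu_0-\Gamma w^*.
$$

Let $\Pi$ be the orthogonal projection onto the column space of $\Gamma$.

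**Lemma A.3.** *For every $P\in\mathcal P(\rho)$, we have $\mathbf E F^4+\mathbf E|\zeta|^4\le CK^2/n^2$ and $\mathbf E\|u\|^4\le C/n^2$. For $\varepsilon\in\{u,\varepsilon_0,\dots,\varepsilon_K\}$ and any fixed $v$,*

$$
\mathbf E\langle\varepsilon,v\rangle^2\le\frac{C\|v\|^2}{\kappa n},\qquad \mathbf E\|\Pi\varepsilon\|^2\le\frac Cn\Big(\frac1\kappa+\frac K{T_0}\Big).
$$

**Proof:** Each centered sample mean has variance at most $1/n$ and fourth moment at most $C/n^2$. The fourth-moment bounds follow from the inequalities of Minkowski and Jensen. For panels, the remaining bounds follow from $\mathbf E\|\varepsilon\|^2\le C/n$.

For repeated cross-sections, write $\varepsilon_j=\tilde\varepsilon-(\lambda'\tilde\varepsilon)\mathbf 1$, where $\tilde\varepsilon$ has mean zero and covariance at most $I/n$. Then

$$
\mathbf E\langle\tilde\varepsilon,v\rangle^2\le\frac{\|v\|^2}{T_0n},\qquad \mathbf E\|\Pi\tilde\varepsilon\|^2\le\frac K{T_0n},\qquad \mathbf E(\lambda'\tilde\varepsilon)^2\le\frac1{kn}.
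$$

Since $\|\mathbf 1\|=1$ and $k\le T_0$, the bounds hold for $\varepsilon_j$. Minkowski's inequality extends them to $u$. ∎

**Proof of Theorem 3.2:** Truncation cannot increase the error, and it bounds the squared error by 16. If $\kappa=1$ and $n<K/c$, then $\mathsf R(\rho)>1$ and we are done. So assume $n\ge\kappa K/c$, which gives

$$
\frac K{cn}\le1,\qquad\Big(\frac K{cn}\Big)^2\le\frac K{c\kappa n}. \tag{A.4}
$$

Let $\Omega=\{F^2\le c/4\}$. By Markov's inequality and (A.4), $P(\Omega^c)\le CK/(c\kappa n)$, so it suffices to bound the error on $\Omega$. On this event, for all $d$,

$$
\|\hat\Gamma d\|\ge\|\Gamma d\|/2\ge\sqrt c\,|d|/2. \tag{A.5}
$$

For a weight $w^*+d$, the error before truncation is

$$
(\zeta_0-\zeta'w^*)-\gamma'd-\zeta'd .
$$

The first term has second moment at most $C/n$. We bound the others using $|\gamma|\le2\sqrt K$.

*SCD.* Sample and population optimality give $\|\hat\Gamma d\|^2\le\langle e+u,\hat\Gamma d\rangle$ and $\langle e,\Gamma d\rangle\le0$. With $W^2=\sum_{j\ge1}\langle\varepsilon_j,e\rangle^2$, it follows that

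$$
\|\hat\Gamma d\|^2\le\|\Pi u\|\,\|\Gamma d\|+(W+F\|u\|)|d|.
$$

By (A.5), $|d|\le4\|\Pi u\|/\sqrt c+4(W+F\|u\|)/c$. Lemma A.3 yields

$$
K\,\mathbf E[|d|^21_\Omega]\le C\Big\{\frac K{c\kappa n}+\frac{K^2}{cT_0n}+\frac{K^2\rho^2}{c^2\kappa n}+\frac{K^2}{c^2n^2}\Big\}.
$$

Now $(\gamma'd)^2\le4K|d|^2$. Since $|d|^2\le2$, we also have $(\zeta'd)^2\le|\zeta|^4/K+2K|d|^2$, where $\mathbf E|\zeta|^4/K\le CK/n^2\le C/n$. The first bound follows from (A.4).

*LS.* Let $\hat e=e+u-\hat\Gamma d$ and $V=\rho+\|u\|$. The vector $\hat\Gamma d$ is the projection of $e+u$ onto the column space of $\hat\Gamma$. Hence $\|\hat e\|\le V$ and, on $\Omega$, $|d|\le2V/\sqrt c$.

Put $p=(\Gamma'\Gamma/T_0)^{-1}\gamma$ and $v=\Gamma p$, so that $|p|\le|\gamma|/c$ and $\|v\|\le|\gamma|/\sqrt c$. Because $\langle\hat\Gamma p,\hat e\rangle=0$,

$$
\gamma'd=\langle v,\Gamma d\rangle=\langle v,e+u\rangle+\langle Ep,\hat e\rangle-\langle v,Ed\rangle .
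$$

Therefore, on $\Omega$,

$$
|\gamma'd|+|\zeta'd|\le\|v\|\rho+|\langle v,u\rangle|+\frac{3|\gamma|FV}c+\frac{2|\zeta|V}{\sqrt c}.
$$

By Lemma A.3 and the Cauchy–Schwarz inequality, the right side has second moment at most

$$
C\Big\{\frac{K\rho^2}c+\frac K{c\kappa n}+\frac{K^2}{c^2n}\Big(\rho^2+\frac1n\Big)\Big\}.
$$

The second bound follows from (A.4). ∎

**Proof of Proposition 3.1:** Let $l=\lfloor K/2\rfloor$, and let $w^*$ be uniform on the first $l$ donors. Give the donors nonrandom outcome paths $(\sqrt c\,\phi_j,\gamma_j)$, where $\gamma_j=1\{j>l\}/2$. Give the treated group Gaussian outcomes with mean path $(\Gamma w^*,0)$ and sample-mean covariance $I/(64n)$. This model lies in $\mathcal P(0)$ and has $\theta^*=0$.

The SCD weight is the Euclidean projection of $w^*+X$ onto the simplex, where $X\sim N(0,s^2I_K)$ and $s^2=1/(64cT_0n)$. Our assumptions imply $4s\le1/l$. Thus $\hat w_j=(w_j^*+X_j-t)_+$ for a random threshold $t$, and the total weight on the remaining donors is

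$$
G=\sum_{j>l}(X_j-t)_+=\sum_{j\le l}\min\{1/l,\ t-X_j\}.
$$

Let $G_0=\sum_{j>l}\min\{s,(X_j-4s)_+\}$. Then $G_0\le2ls$ and $\mathbf EG_0\ge aKs$. If $t\le4s$, the first expression gives $G\ge G_0$. If $t>4s$, the second gives $G\ge\sum_{j\le l}(4s-|X_j|)$. Hence $G\ge G_0$ on the event $\{\sum_{j\le l}|X_j|\le2ls\}$. This event is independent of $G_0$ and has probability at least $1/2$, so $\mathbf EG^2\ge aK^2s^2$.

Finally, $\hat\gamma_0$ is centered Gaussian, and it is independent of $X$ because $\lambda'\phi_j=0$. When $\hat\gamma_0\le0$, we have $\hat\theta^{\mathsf{SCD}}\le-G/2$. The MSE is thus at least $\mathbf EG^2/8$. ∎

## B. Proof of the Result in Section 4

**Proof of Proposition 4.1:** Put $M=2^{24}$. If $J<336M$, take $L=0$, $\beta=0$ and $S=1$. Let $\nu_b$ be the point mass at the $(b+1)$-th unit vector, and let $g$ be the second unit vector. Then $y(x)=x$ and all claims hold. From now on, assume $J\ge336M$.

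*Step 1: the tree and the random states.* Let $q_i=2^{i+2}$. Let $h\ge1$ be the largest integer with $42Mq_1\cdots q_h\le J$. Define

$$
N_i=q_1\cdots q_i=2^{i(i+5)/2}\quad(0\le i\le h),\qquad B=\Big\lfloor\frac J{42MN_h}\Big\rfloor .
$$

Put $N=N_{h+1}=BN_h$ and $S=MN$. Then $1\le B<q_{h+1}$ and $J/84\le S\le J/42$.

Consider a tree with leaves at level 0 and root at level $h+1$. A node at level $i\ge1$ has $Q_i=N_i/N_{i-1}$ children. Thus $Q_i=q_i$ for $i\le h$, $Q_{h+1}=B$, and level $i$ has $N/N_i$ nodes.

A node at level $i\le h$ carries a *label* in the finite field $\mathbb F_{q_{i+1}}$. Every node also has a *state*, defined as follows.

- The state of a leaf is its label. There are 8 possibilities.
- At a level $1\le i\le h$, fix a bijection between the labels and the pairs $(s_1,s_2)\in\mathbb F_{q_i}\times\{0,1\}$. A state consists of a label and a mask $s_0\in\mathbb F_{q_i}$, so there are $2q_i^2$ states. Index the children by $u\in\mathbb F_{q_i}$. The state sends child $u$ the label $s_0+s_1u+s_2u^2$.
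- The state of the root is a bit, which it sends as the label to all its children.

At levels $1,\dots,h$, distinct states are distinct polynomials of degree at most two. They therefore send the same label to at most two children.

Given $b$, set the root's state to $b$, choose all masks independently and uniformly, and pass the labels down. Call the resulting states and labels *true*.

*Step 2: the coordinates and the matrix.* Let $\epsilon_i=8^{-i}$ for $0\le i\le h$, and let $\epsilon_{h+1}=1$. For each node at level $i$ and each of its possible states, allocate $M_i=MN_i\epsilon_i$ coordinates. This is an integer. The number of coordinates used is

$$
S\Big(8+\sum_{i=1}^h2q_i^28^{-i}+2\Big)\le42S\le J.
$$

The rows of $L$ are indexed by pairs consisting of a non-root node and a possible label. Since $N_i\ge8^i$ for $i\le h$, their number is $\sum_{i=0}^hq_{i+1}N/N_i\le11N\le J$. All unused rows, columns and vector entries are zero.

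Define

$$
D_i=\frac{1+3\cdot2^{-i}}{\epsilon_i}\quad(0\le i\le h),
$$

$$
U_i=\frac{1+5\cdot2^{-i}}{\epsilon_i},\qquad z_i=\sqrt{MN_{i-1}2^{-i}}\quad(1\le i\le h+1).
$$

A column belonging to state $\alpha$ of a node $v$ at level $i$ has the following nonzero entries.

- If $i\le h$, it has $D_i/z_{i+1}$ in the row of $v$ and the label of $\alpha$.
- If $i\ge1$, then for each child $u$ it has $-U_i/(Q_iz_i)$ in the row of $u$ and the label that $\alpha$ sends to $u$.

For $1\le i\le h+1$, both $D_{i-1}$ and $U_i$ are at most $4\cdot8^i$, and

$$
8^i/z_i=2^{-12}\,2^{(11i-i^2+4)/4}\le1/8 .
$$

Each of the two parts of a column therefore has $\ell_1$ norm at most $1/2$.

Let $x$ equal 5 on the coordinates of the true leaf states and zero elsewhere. Let $\nu_b$ be its distribution. Set $\beta=0$ at level 0, and $\beta=1+D_i-U_i$ on every coordinate at level $i\ge1$, with $D_{h+1}=0$. Let $g$ indicate the $S$ coordinates of root state 1. The objects $L$, $\beta$ and $g$ do not depend on $b$ or the masks.

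*Step 3: solving the least squares problem.* Let $y$ indicate the coordinates of all true states. We show that $y=y(x)$.

Consider a row belonging to a node at level $i-1$. The corresponding entry of $Ly$ is zero unless the row's label is true. In that case it equals

$$
\frac{M_{i-1}D_{i-1}-M_iU_i/Q_i}{z_i}=\frac{MN_{i-1}\{(1+6\cdot2^{-i})-(1+5\cdot2^{-i})\}}{z_i}=z_i .
$$

Hence $|Ly|^2=\sum_{i=1}^{h+1}(N/N_{i-1})z_i^2\le S\le J$.

Put $U_0=0$. At a coordinate of state $\alpha$ at level $i$, the vector $y+L'Ly$ equals

$$
1\{\alpha\text{ is true}\}+D_i\,1\{\text{the label of }\alpha\text{ is true}\}-U_if(\alpha), \tag{B.1}
$$

where $f(\alpha)$ is the fraction of children to which $\alpha$ sends their true label. We compare (B.1) with $\beta+x$.

- At a leaf, (B.1) is 5 for the true state and zero otherwise. It equals $\beta+x$.
- At a true state of level $i\ge1$, it is $1+D_i-U_i$, which again equals $\beta+x$.
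- At the false root state, it is $0\ge1-U_{h+1}$.
- At a false state of level $1\le i\le h$, it is at least $-2U_i/q_i$. This is at least $1+D_i-U_i$, because
$$
2^i\epsilon_i\Big(1+D_i-U_i+\frac{2U_i}{q_i}\Big)=4^{-i}-2+\frac{1+5\cdot2^{-i}}2\le0 .
$$

Thus $y+L'Ly-\beta-x$ is nonnegative and vanishes on the support of $y$. These are the optimality conditions for the strictly convex problem (4.1), so $y=y(x)$ and $g'y=bS$.

Every nonzero entry of $\beta$ equals an entry of $y+L'Ly$ at a true state. By the bound on the columns, $|\beta|_\infty\le1+|Ly|_\infty\le2\sqrt J$.

Finally, $y$ has exactly $S\epsilon_i$ nonzero entries at level $i$. On those entries, $\beta$ and $x$ depend only on the level. Hence $\mathbf 1'y$, $\beta'y$ and $x'y$ are constant. This proves (i) and (ii).

*Step 4: the bit is hidden.* Let $P_s$ be the law of the block of $\eta x+Z$ belonging to a leaf with label $s$. Its total variation distance from the standard Gaussian law is at most $5\eta\sqrt M/2$. The pointwise minimum of the eight densities therefore has mass at least $1-20\eta\sqrt M\ge1-p_0$, where $p_0=1/128$. Consequently,

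$$
P_s=(1-p_0)P_*+p_0\tilde P_s
$$

for probability measures $P_*$ and $\tilde P_s$, with $P_*$ not depending on $s$. So $\eta x+Z$ can be generated from an experiment that reveals each leaf's label independently with probability $p_0$, and reveals nothing else. It suffices to prove (iii) for that experiment.

Call a leaf *exposed* if it is revealed. Call a node at levels $1,\dots,h$ exposed if at least two of its children are exposed. Exposure depends only on the set of revealed leaves, which is independent of all states. Condition on this set.

We claim that, for a node that is not exposed, the conditional law of the revealed labels below it does not depend on its own label. This is immediate for a leaf. For an internal node, the children's subtrees are independent given the children's labels. By induction, the unexposed children contribute laws that do not depend on their labels. At most one child is exposed. Because of the mask, that child's label is uniform whatever the parent's label is. This proves the claim.

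It follows that the conditional law of all revealed labels does not depend on $b$ unless a child of the root is exposed. Let $p_i$ be the probability that a given node at level $i$ is exposed. Independence across subtrees gives

$$
p_i\le\tfrac12q_i^2p_{i-1}^2 .
$$

Since $p_0=1/(2q_1^2)$ and $q_{i+1}=2q_i$, induction yields $p_i\le1/(2q_{i+1}^2)$. The total variation distance is therefore at most

$$
Bp_h\le\frac1{2q_{h+1}}\le\frac1{16}.
$$

This proves (iii). ∎
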